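# The strong turnpike property of nonautonomous variational problems: storage functions and criteria without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational problems with continuous integrands $f:[0,\infty)\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ that satisfy growth and continuity conditions uniformly in time. For integrands convex in the velocity, Zaslavski characterized the strong turnpike property by three conditions. We give a characterization that needs no convexity and has a weaker third condition. We also prove that the property is equivalent to a pointwise dissipation inequality with a continuous storage function that is smooth off the turnpike. For two classes of integrands one condition suffices. If $f$ is recurrent in time, the property holds exactly when all good functions are asymptotic to one another. If $f$ is twice continuously differentiable in state and velocity, with uniform bounds of Tonelli type, it holds exactly when the exact solutions have the turnpike property.

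*2020 Mathematics subject classification:* primary 49J99; secondary 49J45, 49L99.

*Keywords and phrases:* good function, recurrent integrand, relaxation, storage function, turnpike property.

## 1. Introduction and main results

This paper is concerned with the problems

$$
\text{(P)}\qquad I(T_1,T_2,v):=\int_{T_1}^{T_2}f(t,v(t),v'(t))\,dt\to\min,\qquad v(T_1)=x,\quad v(T_2)=y,
$$

where $0\le T_1<T_2$ and $v:[T_1,T_2]\to\mathbb R^n$ is absolutely continuous (a.c.). The infimum is denoted by $U(T_1,T_2,x,y)$. An admissible function whose cost exceeds the infimum by at most $\delta$ is a *$\delta$-approximate solution*. If $\delta=0$, it is an *exact solution*. All curves below are a.c. on compact intervals.

A turnpike is a curve which the solutions of (P) on long intervals follow closely, except near the ends, whatever the data $x,y$ are. The notion comes from the theory of economic growth. Its history and its role in control theory are described in [6, 15, 21].

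Let $B_M$ be the closed ball of radius $M$ about $0$ in $\mathbb R^n$. We use the class of integrands of [20]. Namely, $\mathcal M$ consists of the continuous functions $f:[0,\infty)\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ with the following properties.

- **(A1)** $f$ is bounded on $[0,\infty)\times B_M\times B_M$ for every $M$.
- **(A2)** $f(t,x,u)\ge\max\{\psi(|x|),\psi(|u|)|u|\}-a$ for some $a>0$ and some increasing unbounded function $\psi:[0,\infty)\to[0,\infty)$.
- **(A3)** Given $M,\epsilon>0$, there are $\Gamma,\delta>0$ such that $|f(t,x,u)-f(t,y,u)|\le\epsilon\max\{f(t,x,u),f(t,y,u)\}$ whenever $t\ge0$, $x,y\in B_M$, $|x-y|\le\delta$ and $|u|\ge\Gamma$.
- **(A4)** For every $M$, the functions $f(t,\cdot,\cdot)$, $t\ge0$, have a common modulus of continuity on $B_M\times B_M$.

A function $v:[0,\infty)\to\mathbb R^n$ is *good* if $I(0,T,w)-I(0,T,v)$ is bounded below in $T$ for every $w$. It is *overtaking optimal* if $\limsup_{T\to\infty}[I(0,T,v)-I(0,T,w)]\le0$ for every $w$ with $w(0)=v(0)$.

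Let $X:[0,\infty)\to\mathbb R^n$ be bounded and a.c. The integrand has the *strong turnpike property* (STP) *with turnpike $X$* if for all $K,\epsilon>0$ there are $\delta,L>0$ with the following property. Every $\delta$-approximate solution $v$ on an interval $[T_1,T_2]$ of length at least $2L$, with end values in $B_K$, satisfies $|v-X|\le\epsilon$

- on $[T_1+L,T_2-L]$;
- also on $[T_1,T_1+L]$, if $|v(T_1)-X(T_1)|\le\delta$;
- also on $[T_2-L,T_2]$, if $|v(T_2)-X(T_2)|\le\delta$.

Our starting point is the following theorem of Zaslavski.

**Theorem 1.1** ([20, Theorem 1.3]). *Let $f\in\mathcal M$ be convex in $u$. Then $f$ has (STP) with turnpike $X$ if and only if the following hold.*

- **(P1)** *Any two good functions satisfy $|v_1(t)-v_2(t)|\to0$ as $t\to\infty$.*
- **(P2)** *$X$ is the unique overtaking optimal function with initial value $X(0)$.*
- **(P3)** *For all $K,\epsilon>0$ there are $\gamma,l>0$ such that every $\gamma$-approximate solution on any interval $[T,T+l]$, with end values in $B_K$, is within $\epsilon$ of $X$ at some time.*

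Without convexity both implications are false (Example 8.1). The ordinary turnpike property, in which the two clauses about the ends are omitted, was characterized without convexity by (P1) and (P3) in [18]. To our knowledge, the later characterizations of (STP), such as those in [23], assume lower semicontinuity of the cost and retain a condition of type (P3).

Let $\bar f(t,x,\cdot)$ be the convex envelope of $f(t,x,\cdot)$, and put
$$J(r,s,v)=\int_r^s\bar f(t,v(t),v'(t))\,dt.$$
We call $v$ *minimal* if $J(r,s,v)=U(r,s,v(r),v(s))$ for all $r<s$ in its domain. Consider the following conditions.

- **(Q2)** $X$ is the unique bounded minimal function on $[0,\infty)$ with initial value $X(0)$.
- **(Q3)** For all $K,\epsilon>0$ there is $l>0$ such that, for all $T\ge0$ and $x,y\in B_K$, *at least one* $\epsilon$-approximate solution on $[T,T+l]$ with end values $x,y$ is within $\epsilon$ of $X$ at some time.
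- **(Q4)** For all $K,\epsilon>0$ there is $l>0$ such that, for all $T\ge0$ and $x,x',y,y'\in B_K$,
$$U(T,T+l,x,y')+U(T,T+l,x',y)\le U(T,T+l,x,y)+U(T,T+l,x',y')+\epsilon.$$

Condition (Q3) asks of one approximate solution what (P3) asks of all. Condition (Q4) involves only the value function. It says that the two end conditions decouple on long intervals.

Put $\Omega=\{(t,x)\in[0,\infty)\times\mathbb R^n:x\ne X(t)\}$. A *strict storage function* for $(f,X)$ is a continuous function $S:[0,\infty)\times\mathbb R^n\to\mathbb R$, of class $C^1$ on $\Omega$, with the following properties.

- **(S1)** For some continuous strictly increasing $\alpha$ with $\alpha(0)=0$,
$$S_t(t,x)+S_x(t,x)\cdot u\le f(t,x,u)-\alpha(|x-X(t)|)\qquad((t,x)\in\Omega,\ u\in\mathbb R^n).$$
- **(S2)** $S(t,X(t))=\int_0^t\bar f(s,X(s),X'(s))\,ds$ for all $t\ge0$.
- **(S3)** $S(t,x)-S(t,X(t))$ is bounded on $[0,\infty)\times B_K$ for every $K$.

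These requirements can be checked without solving any problem (P). Our main result is the following.

**Theorem 1.2.** *Let $f\in\mathcal M$, not necessarily convex in $u$, and let $X:[0,\infty)\to\mathbb R^n$ be bounded and a.c. The following are equivalent.*

- (a) *$f$ has (STP) with turnpike $X$.*
- (b) *(P1), (Q2) and (Q3) hold.*
- (c) *(P1), (Q2) and (Q4) hold.*
- (d) *There is a strict storage function for $(f,X)$.*

*When they hold, $S$ can be chosen of class $C^\infty$ on $\Omega$, uniformly continuous on every set $[0,\infty)\times B_K$, and such that (S1) holds with the larger term $\alpha(|x-X(t)|)\,(f(t,x,u)+a+1)$ in place of $\alpha(|x-X(t)|)$.*

If $f$ is convex in $u$ and (P1) holds, the bounded minimal functions are exactly the overtaking optimal ones [20, Propositions 2.2 and 4.1]. So Theorem 1.2 contains Theorem 1.1. Convexity is removed by relaxation, while (b), (c) and (d) go beyond Theorem 1.1 even for convex integrands. In general $S$ cannot be made $C^1$ across the turnpike (Example 8.4).

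The next two theorems replace the three conditions by one. Call $f$ *recurrent* if for every $N$ there is $\Lambda$ such that each interval of length $\Lambda$ in $[0,\infty)$ contains a number $\tau$ with
$$
|f(t+\tau,x,u)-f(t,x,u)|\le1/N\qquad(x,u\in B_N)\tag{1.1}
$$
for all $t\in[0,N]$. This includes integrands that are periodic in $t$, or almost periodic in $t$ uniformly for bounded $(x,u)$.

**Theorem 1.3.** *A recurrent integrand $f\in\mathcal M$ has (STP), with some turnpike, if and only if (P1) holds. In that case the turnpike $X$ can be chosen with the following property. For each $\epsilon>0$ there is $N$ such that $\sup_t|X(t+\tau)-X(t)|\le\epsilon$ whenever $\tau\ge0$ satisfies (1.1) for all $t\ge0$.*

In particular, this turnpike is constant, periodic or almost periodic when $f$ is so in $t$.

Call $f\in\mathcal M$ *regular* if it has continuous derivatives up to order two in $(x,u)$, and for every $M$ there is $c_M>0$ such that, for $t\ge0$ and $x\in B_M$:

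- $|f_x|+|f_u|\le c_M(1+|f|)$ for all $u$;
- for $u\in B_M$, the Hessian in $(x,u)$ has norm at most $c_M$ and $f_{uu}\ge c_M^{-1}\mathrm{Id}$.

No recurrence and no differentiability in $t$ are required.

**Theorem 1.4.** *A regular integrand $f\in\mathcal M$ has (STP), with some turnpike, if and only if the following holds.*

- **(E)** *For all $K,\epsilon>0$ there is $l\ge1$ such that, for every $T\ge l$, any two exact solutions on $[T-l,T+l]$ with end values in $B_K$ satisfy $|v_1(T)-v_2(T)|\le\epsilon$.*

*In that case, almost every $z\in\mathbb R^n$ is the initial value of a turnpike.*

Thus, for regular integrands, the turnpike property of exact solutions already implies that of approximate solutions and the existence of a strict storage function. Recurrence cannot be omitted from Theorem 1.3, nor the lower bound on $f_{uu}$ from Theorem 1.4 (Examples 8.2 and 8.3).

We now describe the closest related work. Inequality (S1) is strict dissipativity, a notion going back to Willems [16]. For steady-state turnpikes, converse theorems were proved by Grüne and Müller [10] in discrete time, starting from near-optimal trajectories, and by Faulwasser, Korda, Jones and Bonvin [7] along optimal trajectories. The linear-quadratic case is treated in [9]. The relation between dissipativity and the turnpike property of exact solutions was posed as a problem, in discrete time, in [8]. For time-varying discrete-time data, Grüne, Pirkelmann and Stieler [11] derived turnpike behaviour from dissipativity. Schiller and Müller [14] recently obtained a converse for an identification problem, with an inequality along optimal solutions and a storage function depending on the horizon. We know of no earlier converse for problems (P) with arbitrary time dependence. For autonomous problems, deductions of turnpike properties from the asymptotics of good functions are due to Zaslavski [21, 22].

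Our construction of $S$ borrows two ideas from weak KAM theory. One is to lower the Lagrangian slightly outside the Aubry set, as Massart [12] and Bernard [1] do. The other is to smooth a strict subsolution with a partition of unity, as Fathi and Siconolfi [5] do. Those papers treat autonomous or periodic Tonelli systems on compact manifolds. Here the time axis is not compact, and our subsolution is only known to be continuous. We deal with this by lowering $f$ by a *multiplicative* factor.

## 2. Auxiliary results

Let $f\in\mathcal M$. Adding a constant $c$ to $f$, and $ct$ to $S$, affects none of the properties above. In Sections 2–7 we therefore replace $f$ by $f+a+1$, so that
$$f\ge1+\max\{\psi(|x|),\psi(|u|)|u|\}.$$
By (A3) and (A4), for all $M,\eta>0$ there is $\rho>0$ such that
$$
f(t,x,u)\le(1+\eta)f(t,y,u)\qquad(t\ge0,\ u\in\mathbb R^n,\ x,y\in B_M,\ |x-y|\le\rho).\tag{2.1}
$$
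There are also constants $C_0$ and $C_N$ ($N\ge1$) with
$$
\bar f\ge1+\psi(|x|),\qquad C_0\bar f\ge1+|u|,\qquad \bar f\ge N|u|-C_N.\tag{2.2}
$$
The function $H(t,x,p)=\max_u\{p\cdot u-f(t,x,u)\}$ is continuous. Hence $\bar f=\sup_p\{p\cdot u-H\}$ is lower semicontinuous.

We use the following results of [17, 18], recorded in [20, Propositions 1.1, 2.2–2.4 and 2.6]. They require no convexity.

**Proposition 2.1.** *Let $K,D>0$ and $0<c<c'$.*

1. *The functions $U(r,s,\cdot,\cdot)$ with $c\le s-r\le c'$ are uniformly bounded on $B_K\times B_K$ and have a common modulus of continuity there.*
2. *The $D$-approximate solutions on intervals of length at least $c$, with end values in $B_K$, are uniformly bounded.*
3. *A function $v$ is good if and only if it is bounded and $\sup_T[I(0,T,v)-U(0,T,v(0),v(T))]<\infty$.*

The next lemma is classical in substance.

**Lemma 2.2.**

1. *If $v_k(r)$ and $J(r,s,v_k)$ are bounded, then a subsequence of $v_k$ converges uniformly to an a.c. function $v$, and $J(r,s,v)\le\liminf J(r,s,v_k)$ along this subsequence.*
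2. *If $J(r,s,v)<\infty$ and $\eta>0$, there is $w$ with the same end values as $v$ such that $|w-v|\le\eta$ and $I(r,s,w)\le J(r,s,v)+\eta$.*

*Proof.* Part 1 is Tonelli's compactness and lower semicontinuity theorem for a normal integrand that is convex and superlinear in $u$ [4, Chapter VIII].

For part 2, Carathéodory's theorem and measurable selection [4, Chapter IX, §3] give measurable functions $u_0,\dots,u_n$ and weights $\theta_i\ge0$ with $\sum\theta_i=1$ such that, almost everywhere,
$$v'=\sum\theta_iu_i,\qquad \bar f(t,v,v')=\sum\theta_if(t,v,u_i).$$
Divide $[r,s]$ into finitely many intervals of length at most $h$. Divide each interval into countably many measurable sets on which all $u_i$ are bounded. By Lyapunov's convexity theorem [3, Chapter 16] there is a measurable selection $u(t)\in\{u_0(t),\dots,u_n(t)\}$ such that, over each of these sets, $u$ and $f(t,v,u)$ have the same integrals as $v'$ and $\bar f(t,v,v')$.

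By (2.2), $u$ is integrable. The function $w(t)=v(r)+\int_r^tu$ agrees with $v$ at the division points. On each of the intervals, $|w-v|$ is at most $2C_0$ times the integral of $\bar f(t,v,v')$ over it. So $w\to v$ uniformly as $h\to0$, and (2.1) gives $I(r,s,w)\le(1+o(1))J(r,s,v)$. ∎

It follows that $U$ is the minimum of $J$ under the same end conditions. Define the *excess*
$$e(r,s,v)=J(r,s,v)-U(r,s,v(r),v(s))\ge0.$$
The triangle inequality for $U$ gives
$$
e(r,t,v)\ge e(r,s,v)+e(s,t,v)\qquad(r<s<t).\tag{2.3}
$$
So the excess does not increase when the interval is shortened, and any two points $(r,x)$, $(s,y)$ with $r<s$ are joined by a minimal function. We shall use three further consequences of Lemma 2.2.

- In Proposition 2.1(2) and in the definition of (STP), "approximate solution" may be replaced by "function with small excess", with the tolerance halved.
- A locally uniform limit of functions whose excesses tend to zero is minimal.
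- Under (P1), any two bounded functions with $\sup_Te(0,T,\cdot)<\infty$ are asymptotic to one another.

For the last statement, apply Lemma 2.2(2) on each $[j,j+1]$ with $\eta=2^{-j}$. This produces an asymptotic function which is good by Proposition 2.1(3).

**Lemma 2.3.** *Let $K,D,c>0$.*

1. *The functions with excess at most $D$ on intervals of length at least $c$, with end values in $B_K$, are uniformly bounded and have a common modulus of continuity.*
2. *The functions $U(r,s,\cdot,\cdot)$ with $s-r\ge c$ have a common modulus of continuity on $B_K\times B_K$.*
3. *Every $z\in\mathbb R^n$ is the initial value of a bounded minimal function on $[0,\infty)$.*

*Proof.* (1) Boundedness is Proposition 2.1(2). By (2.3) and Proposition 2.1(1), $J\le C$ on every subinterval of length $c$. So (2.2) gives $|v(t)-v(t')|\le(C+C_N|t-t'|)/N$ for $|t-t'|\le c$ and every $N$.

(2) A minimal function joining two points of $B_K$ stays in a fixed ball. Change it on the initial and final intervals of length $c/2$ so as to reach the new end values, and use Proposition 2.1(1).

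(3) Take a locally uniform limit of minimal functions joining $(0,z)$ to $(k,0)$, as $k\to\infty$. ∎

## 3. Equivalence of (a), (b) and (c)

Fix a bounded a.c. function $X$. We split (STP) into two properties.

- **(W)** For each $\epsilon>0$ there is $\delta>0$ such that, for all $0\le r<s$, if $v$ agrees with $X$ at $r$ and $s$ and $e(r,s,v)\le\delta$, then $|v-X|\le\epsilon$ on $[r,s]$.
- **(T)** For all $K,\epsilon>0$ there are $\delta>0$ and $l\ge1$ such that $|v(t)-X(t)|\le\epsilon$ whenever $t\ge l$ and $v:[t-l,t+l]\to B_K$ has excess at most $\delta$.

**Lemma 3.1.** *If (W) holds, then $X$ is minimal and the following holds.*

- **(W′)** *For each $\epsilon>0$ there is $\delta>0$ such that, if $s-r\ge1$, $e(r,s,v)\le\delta$, and $|v-X|\le\delta$ at $r$ and $s$, then $|v-X|\le\epsilon$ on $[r,s]$.*

*Proof.* By (W), a minimal function joining two points of the graph of $X$ coincides with $X$. So $X$ is minimal.

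Let $\delta\le\min\{1,\epsilon/3\}$. By Lemma 2.3(1) there is $h\in(0,1/3)$, independent of $v$ and $\delta$, such that $v$ and $X$ vary by at most $\epsilon/3$ on intervals of length $h$. Hence $|v-X|\le\epsilon$ on $[r,r+h]$ and on $[s-h,s]$. Replace $v$ on these two intervals by minimal functions, so that its end values become $X(r)$ and $X(s)$. By Lemma 2.3(2), the excess of the new function tends to zero with $\delta$, uniformly in $r,s,v$. Now (W) gives the bound on $[r+h,s-h]$. ∎

**Lemma 3.2.** *The integrand $f$ has (STP) with turnpike $X$ if and only if (W) and (T) hold.*

*Proof.* Assume (STP). Then (T) is immediate. If $v_k$ is a minimal function joining $(0,X(0))$ to $(k,X(k))$, then $\sup_{[0,k]}|v_k-X|\to0$. Hence $X$ is minimal. A function as in (W) can therefore be continued by $X$ to $[r,s+2L]$ without changing its excess, and (STP) gives (W).

Conversely, assume (W) and (T), and let $K,\epsilon>0$. Take $M$ from Lemma 2.3(1) with $D=c=1$. Take $\delta_1\le\epsilon$ from (W′), and take $\delta_2,l$ from (T) for the pair $M,\delta_1$. Put $L=l$ and $\delta=\min\{1,\delta_1,\delta_2\}$. A function $v$ as in the definition of (STP) then satisfies $|v-X|\le\delta_1$ on $[T_1+L,T_2-L]$. The two clauses about the ends follow from (W′) on $[T_1,T_1+L]$ and on $[T_2-L,T_2]$. ∎

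The next two lemmas are counterparts of Lemmas 6.1 and 6.2 of [20].

**Lemma 3.3.** *Assume (P1), and let $Z$ be a bounded minimal function on $[0,\infty)$. For each $\epsilon>0$ there are $\delta,T_0>0$ with the following property. If $T_0\le r<s$, $v$ agrees with $Z$ at $r$ and $s$, and $e(r,s,v)\le\delta$, then $|v-Z|\le\epsilon$ on $[r,s]$.*

*Proof.* Otherwise there are counterexamples $v_k$ with excess at most $2^{-k}$ on disjoint intervals tending to infinity. Substitute all of them into $Z$. The resulting function has excess at most $1$ on every $[0,T]$, and it is bounded by Lemma 2.3(1). It is not asymptotic to $Z$, which contradicts (P1). ∎

**Lemma 3.4.** *(P1) and (Q2) imply (W).*

*Proof.* Suppose that (W) fails for some $\epsilon$. Then there are $v_k$ on $[r_k,s_k]$, equal to $X$ at both ends, with excess tending to zero and $\sup|v_k-X|>\epsilon$. Continue each $v_k$ by $X$ to $[0,\infty)$. This does not increase the excess. By Lemma 2.3(1), the $v_k$ are uniformly bounded and equicontinuous. Every limit is a bounded minimal function starting at $X(0)$. By (Q2), $v_k\to X$ locally uniformly.

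Take $\delta,T_0$ from Lemma 3.3 with $Z=X$. For large $k$, the inequality $|v_k-X|>\epsilon$ occurs only after time $T_0+1$. Let $w_k$ be minimal from $(T_0,X(T_0))$ to $(T_0+1,v_k(T_0+1))$, and equal to $v_k$ afterwards. Since $v_k(T_0)\to X(T_0)$, Lemma 2.3(2) gives
$$e(T_0,s_k,w_k)\le e(T_0,s_k,v_k)+o(1)\to0.$$
This contradicts Lemma 3.3. ∎

**Lemma 3.5.** *If (W) holds, then each of (Q3) and (Q4) implies (T).*

*Proof.* Assume (Q3). Given $K,\epsilon$, take $\delta$ from (W′), and take $l$ from (Q3) for the pair $K,\delta/3$. Let $v:[t-l-1,t+l+1]\to B_K$ have excess at most $\delta/3$. On $[t-l-1,t-1]$ and on $[t+1,t+l+1]$, replace $v$ by the approximate solutions supplied by (Q3). The new function has excess at most $\delta$ and the same value at $t$. It is within $\delta$ of $X$ at some time before $t-1$ and at some time after $t+1$. By (W′), $|v(t)-X(t)|\le\epsilon$.

Now assume (Q4), and let $K\ge\sup|X|$. Take $\delta$ from (W), and take $l$ from (Q4) for the pair $K,\delta/3$. Let $v:[t-l,t+l]\to B_K$ have excess at most $\delta/3$. Write $A=U(t-l,t,\cdot,\cdot)$ and $B=U(t,t+l,\cdot,\cdot)$. Denote values at $t-l,t,t+l$ by the subscripts $-,0,+$. The bound on the excess and two applications of (Q4) give
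$$
\begin{aligned}
A(v_-,v_0)+B(v_0,v_+)&\le A(v_-,X_0)+B(X_0,v_+)+\delta/3,\\
A(X_-,v_0)+A(v_-,X_0)&\le A(X_-,X_0)+A(v_-,v_0)+\delta/3,\\
B(v_0,X_+)+B(X_0,v_+)&\le B(X_0,X_+)+B(v_0,v_+)+\delta/3.
\end{aligned}
$$
Adding these inequalities yields
$$A(X_-,v_0)+B(v_0,X_+)\le A(X_-,X_0)+B(X_0,X_+)+\delta.$$
Since $X$ is minimal, the piecewise minimal function through $X_-,v_0,X_+$ has excess at most $\delta$. By (W), $|v_0-X_0|\le\epsilon$. Increasing $l$ to at least $1$ preserves this conclusion. ∎

**Lemma 3.6.** *(T) implies (P1), (Q3) and (Q4). Together, (W) and (T) imply (Q2).*

*Proof.* Let $v$ be bounded with $\sup_Te(0,T,v)<\infty$. By (2.3), $e(t-l,t+l,v)\to0$ as $t\to\infty$, for each $l$. So (T) gives $v(t)-X(t)\to0$, which proves (P1). If $v$ is also minimal and $v(0)=X(0)$, then (W′) on long intervals $[0,s]$ gives $v=X$. This proves (Q2).

Property (Q3) follows from (T) and Lemma 2.3(1). For (Q4), take minimal functions from $x$ to $y$ and from $x'$ to $y'$ on a long interval. By (T), they are close to each other at its midpoint. By Lemma 2.3(2), exchanging their second halves changes the total cost by an arbitrarily small amount. ∎

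Lemmas 3.2 and 3.4–3.6 prove that (a), (b) and (c) are equivalent.

## 4. Basic lemma

The following lemma shows that $X$ remains minimal when $f$ is reduced by a suitable factor off the turnpike.

**Lemma 4.1.** *Assume (W) and (T). There is a continuous strictly increasing function $\beta:[0,\infty)\to[0,1/2]$ with $\beta(0)=0$ such that*
$$
\int_0^T\beta(|v-X|)\,\bar f(t,v,v')\,dt\le e(0,T,v)\tag{4.1}
$$
*for every $T>0$ and every $v$ that agrees with $X$ at $0$ and $T$.*

*Proof.* We may assume that $e:=e(0,T,v)$ is finite. Continue $v$ by $X$, so that its excess on every interval is at most $e$. No constant below depends on $v$ or $T$.

Put $c_0=\sup_tf(t,0,0)$, and choose $R\ge\sup|X|$ with $\psi(R)\ge2c_0$. Let $t_0=0$, and let $t_{i+1}$ be the first time $t\ge t_i+1$ at which $v(t)\in B_R$. Write $\Delta_i=[t_i,t_{i+1}]$. Let $J_i$ and $e_i$ be the values of $J$ and of the excess of $v$ on $\Delta_i$. By (2.3), $\sum e_i\le e$.

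Compare $v$ on $\Delta_i$ with the function that moves linearly to $0$ in time $1/2$, rests there, and moves linearly to $v(t_{i+1})$ in the last time $1/2$. This gives
$$J_i\le C+c_0(|\Delta_i|-1)+e_i.$$
Since $|v|>R$ on $(t_i+1,t_{i+1})$, we also have $J_i\ge2c_0(|\Delta_i|-1)$. Therefore
$$
J_i\le2C+2e_i.\tag{4.2}
$$
By Lemma 2.3(1) there is $M$ such that $v(\Delta_i)\subset B_M$ whenever $e_i\le1$.

Fix $\epsilon>0$. Choose $\delta\in(0,1)$ and an integer $l\ge1$ for which (W) holds with $\epsilon$ and (T) holds with $M,\epsilon$. Let $A$ be the set of indices $i$ such that $|v-X|>\epsilon$ somewhere on $\Delta_i$. If $e\le\delta$, then $A$ is empty by (W).

Suppose that $e>\delta$. If $i\in A$ and $i\ge l$, then $v$ has excess greater than $\delta$ on $\Delta_{i-l}\cup\dots\cup\Delta_{i+l}$. Indeed, otherwise $v$ would take values in $B_M$ there, and (T) would apply at every point of $\Delta_i$. For indices in one residue class modulo $2l+1$, these unions do not overlap. By (2.3),
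$$\#A\le l+(2l+1)e/\delta\le(3l+1)e/\delta.$$
In both cases, (4.2) gives a constant $C(\epsilon)\ge1$ such that
$$\int_{\{|v-X|>\epsilon\}}\bar f(t,v,v')\,dt\le\sum_{i\in A}J_i\le C(\epsilon)\,e.$$
With $\chi(s)=s_+/(1+s_+)$, the function
$$\beta(s)=\sum_{k\ge1}\frac{\chi(s-1/k)}{2^{k+1}C(1/k)}$$
has all the required properties. ∎

## 5. Proof of Theorem 1.2

It remains to prove that (a) and (d) are equivalent. Write $\lambda(t)=J(0,t,X)$, with $\lambda(0)=0$, and $D_u=\partial_t+u\cdot\partial_x$.

### (a) implies (d)

Take $\beta$ from Lemma 4.1 and set
$$b(t,x)=\beta(|x-X(t)|),\qquad g=(1-b)f.$$
We have $f/2\le g\le f$, and $\beta$ is uniformly continuous. Together with (2.1), this shows that $g\in\mathcal M$, with $\psi/2$ in place of $\psi$. So the results of Section 2 apply to $g$. We mark the corresponding objects by a superscript $g$. Since $\bar g=(1-b)\bar f$, inequality (4.1) says that $X$ is minimal for $g$.

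*Step 1: a continuous subsolution.* For $T\ge t+1$ put
$$W_T(t,x)=\lambda(T)-U^g(t,T,x,X(T)).$$
This is nondecreasing in $T$, because a competitor can be continued by $X$. It equals $\lambda(t)$ at $x=X(t)$. By Lemma 2.3(2), it has a modulus of continuity in $x$ on each ball that is independent of $t$ and $T$. Hence $W=\lim_{T\to\infty}W_T$ is finite, has the same moduli, and satisfies $W(t,X(t))=\lambda(t)$. The triangle inequality for $U^g$ gives, for every $v$,
$$
W(s,v(s))-W(r,v(r))\le I^g(r,s,v).\tag{5.1}
$$

Let $x\in B_K$ and $0<h\le1$. With $v\equiv x$, (5.1) gives $W(t+h,x)-W(t,x)\le Ch$. For a bound in the other direction, let $v$ be $g$-minimal from $(t,x)$ to $(T,X(T))$, where $T\ge t+2$. Since $\bar g\ge0$,
$$W_T(t+h,v(t+h))\ge W_T(t,x).$$
By Lemma 2.3(1), $v(t+h)\to x$ as $h\to0$, uniformly in $t$, $T$ and $x\in B_K$. Thus $W$ is uniformly continuous on $[0,\infty)\times B_K$.

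*Step 2: local smoothing.* Let $Q\subset\Omega$ be compact and let $\eta>0$. We claim that there is a $C^\infty$ function $V$ such that
$$
|V-W|\le\eta,\qquad D_uV\le\left(1-\tfrac34b\right)f\qquad\text{on }Q,\text{ for all }u.\tag{5.2}
$$
Let $b_0=\min_Qb>0$. For $0<\sigma\le\rho\le1$ put
$$V(t,x)=\iint W(t+\tau,x+y)\,\zeta_\sigma(\tau)\,\kappa_\rho(y)\,dy\,d\tau,$$
where $\zeta_\sigma$ and $\kappa_\rho$ are smooth probability densities supported in $(0,\sigma)$ and $B_\rho$. Applying (5.1) to straight lines gives
$$
D_uV(t,x)\le\max\{g(t+\tau,x+y,u):0\le\tau\le\sigma,\ |y|\le\rho\}.\tag{5.3}
$$

First choose $\rho$ so small that $|V-W|\le\eta$ on $Q$ for all $\sigma\le\rho$, and that
$$g(t,x+y,u)\le g(t,x,u)+\tfrac18b_0f(t,x,u)\qquad((t,x)\in Q,\ |y|\le\rho,\ u\in\mathbb R^n).$$
The second requirement can be met by (2.1).

With $\rho$ fixed, there is $N$, independent of $\sigma$, such that $|V_x|\le N$ and $V_t\le N$ on $Q$. The latter bound is (5.3) with $u=0$. By superlinearity there is $\Gamma$, independent of $\sigma$, such that
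$$D_uV\le N(1+|u|)\le g\qquad\text{on }Q,\text{ for }|u|\ge\Gamma.$$

Finally, $g$ is uniformly continuous on compact sets. So for small $\sigma$ and $|u|\le\Gamma$, the right side of (5.3) is at most $g+\frac18b_0f+\frac18b_0$ on $Q$. Since $f\ge1$, this proves (5.2).

*Step 3: gluing.* Let $\{\varphi_j\}_{j\ge1}$ be a smooth locally finite partition of unity on $\Omega$, with compact supports $Q_j\subset\Omega$. By (2.2), there are constants $L_j$ such that $|D_u\varphi_j|\le L_jf$ for all $u$. Choose $V_j$ as in (5.2) on $Q_j$, so close to $W$ that
$$|V_j-W|\le\frac{2^{-j}\,b}{4(1+L_j)(1+t)}\qquad\text{on }Q_j.$$
Put $S=\sum\varphi_jV_j$ on $\Omega$, and $S=W$ on the graph of $X$.

Then $S$ is $C^\infty$ on $\Omega$ and $|S-W|\le b/(1+t)$. So $S-W$ is continuous everywhere and tends uniformly to zero as $t\to\infty$. Hence $S$ is uniformly continuous on each $[0,\infty)\times B_K$, and (S2) and (S3) hold. Since $\sum D_u\varphi_j=0$, on $\Omega$ we have
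$$D_uS=\sum_j\varphi_jD_uV_j+\sum_j(V_j-W)D_u\varphi_j\le\left(1-\tfrac34b\right)f+\tfrac14bf=f-\tfrac12bf.$$
In view of our normalization, this is the strengthened form of (S1), with $\alpha=\beta/2$.

### (d) implies (a)

The left side of (S1) is affine in $u$, so (S1) also holds with $\bar f$ in place of $f$. Put $\phi(t,x)=S(t,x)-\lambda(t)$. We claim that, whenever $J(r,s,v)<\infty$,
$$
\int_r^s\alpha(|v-X|)\,dt\le J(r,s,v)-J(r,s,X)+\phi(r,v(r))-\phi(s,v(s)).\tag{5.4}
$$
The function
$$q=\bar f(t,v,v')-\bar f(t,X,X')-\alpha(|v-X|)$$
is integrable. It vanishes almost everywhere on $\{v=X\}$, because $v'=X'$ almost everywhere on that set. On each component of $\{v\ne X\}$, the increment of $\phi(t,v(t))$ is at most the integral of $q$. This follows from the chain rule on compact subintervals and the continuity of $\phi$. Since $\phi(t,v(t))=0$ on $\{v=X\}$, summing over the components gives (5.4).

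If $v$ agrees with $X$ at $r$ and $s$, then (5.4) shows first that $X$ is minimal, and then that
$$\int_r^s\alpha(|v-X|)\,dt\le e(r,s,v).$$
Continue $v$ by $X$ to $[r,s+1]$. If $e(r,s,v)\le1$, then $v-X$ has a fixed modulus of continuity by Lemma 2.3(1). So $\sup|v-X|>\epsilon$ forces $e(r,s,v)\ge h\,\alpha(\epsilon/2)$, with $h>0$ depending only on $\epsilon$. This proves (W).

Now let $v$ be a $1$-approximate solution on $[r,s]$, where $s-r\ge1$, with end values in $B_K$. By Lemma 2.3(2), $J(r,s,v)-J(r,s,X)$ is bounded above by a constant depending only on $K$. By (5.4) and (S3), so is $\int_r^s\alpha(|v-X|)\,dt$. This gives (Q3). Lemmas 3.5 and 3.2 now give (a). Theorem 1.2 is proved. ∎

## 6. Proof of Theorem 1.3

Condition (1.1) controls only bounded velocities. We therefore need a uniform form of the absence of a Lavrentiev gap. The truncation used here is standard; compare [19].

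**Lemma 6.1.** *For $K,c,\eta>0$ there is $N$ such that every problem (P) on an interval of length $c$, with end values in $B_K$, has an $\eta$-approximate solution $w$ with $|w|,|w'|\le N$.*

*Proof.* We may assume that $\eta\le1$. Let $v$ be an $\eta/2$-approximate solution. Then $I(v)\le C$ and $|v|\le M$, with constants depending only on $K$ and $c$. For a fixed large $N_0$, the set $G=\{|v'|\le N_0\}$ has measure at least $c/2$.

For $N_1>N_0$, let $F=\{|v'|>N_1\}$. Then $N_1|F|\le\int_F|v'|\le C/\psi(N_1)$. Let $w$ have the same initial value as $v$, with
$$w'=0\ \text{ on }F,\qquad w'=v'+|G|^{-1}\int_Fv'\ \text{ on }G,\qquad w'=v'\ \text{ elsewhere}.$$
Then $w$ has the same final value as $v$, and $|w-v|\le2C/\psi(N_1)$. Use (A1) on $F$, (A4) on $G$, and (2.1) elsewhere. This gives $I(w)\le I(v)+o(1)$ as $N_1\to\infty$, uniformly in the data. ∎

Suppose that $|f(t+\tau,x,u)-f(t,x,u)|\le\eta/c$ on $[r,r+c]\times B_N\times B_N$. Translating the functions of Lemma 6.1 in both directions gives
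$$
|U(r+\tau,r+c+\tau,x,y)-U(r,r+c,x,y)|\le2\eta\qquad(x,y\in B_K).\tag{6.1}
$$
Call $\{\tau_k\}$ a *return sequence* if $f(\cdot+\tau_k,\cdot,\cdot)\to f$ locally uniformly. For such a sequence, (6.1) and Proposition 2.1(1) give
$$
U(r+\tau_k,s+\tau_k,x_k,y_k)\to U(r,s,x,y)\qquad\text{if }x_k\to x,\ y_k\to y.\tag{6.2}
$$

**Lemma 6.2.** *Let $\{\tau_k\}$ be a return sequence. Let $v_k$ be uniformly bounded minimal functions on $[\tau_k,\tau_k+l_k]$, where $l_k\to\infty$. Then a subsequence of $v_k(\tau_k+\cdot)$ converges locally uniformly to a bounded minimal function on $[0,\infty)$.*

*Proof.* Lemma 2.3(1) gives a bounded continuous limit $Y$. By (6.2),
$$U(r,t,Y(r),Y(t))=U(r,s,Y(r),Y(s))+U(s,t,Y(s),Y(t))\qquad(r<s<t).$$
Interpolate the values of $Y$ at the multiples of $2^{-m}$ by minimal functions. By this identity, the interpolants are minimal on $[0,\infty)$. They are equicontinuous by Lemma 2.3(1), so they converge locally uniformly to $Y$. Hence $Y$ is minimal. ∎

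*Proof of Theorem 1.3.* Necessity of (P1) is part of Theorem 1.2. Assume (P1). Take a bounded minimal function $Z$ and a return sequence $\tau_k\to\infty$. By Lemma 6.2, we may assume that $Z(\tau_k+\cdot)$ converges to a bounded minimal function $X$. We verify (Q2) and (Q3) for $X$.

Suppose that $Y$ is bounded and minimal, $Y(0)=X(0)$, and $|Y(t_0)-X(t_0)|>\epsilon$ for some $t_0$ and $\epsilon>0$. Take $\delta,T_0$ from Lemma 3.3 for $Z$. By (P1), $Y(T)-X(T)\to0$. So Lemma 2.3(2) gives $T>t_0$ with
$$U(0,t_0,X(0),Y(t_0))+U(t_0,T,Y(t_0),X(T))<U(0,T,X(0),X(T))+\delta.$$
Consider the piecewise minimal function with values $Z(\tau_k)$, $Y(t_0)$, $Z(\tau_k+T)$ at the times $\tau_k$, $\tau_k+t_0$, $\tau_k+T$. For large $k$, its excess is less than $\delta$ by (6.2), and its distance from $Z$ at $\tau_k+t_0$ exceeds $\epsilon$. This contradicts Lemma 3.3. So (Q2) holds.

Suppose that (Q3) fails for some $K,\epsilon$. By Lemma 2.2(2), there are minimal functions on arbitrarily long intervals, with end values in $B_K$, that stay at distance at least $\epsilon$ from $X$. By recurrence, we can choose among them functions $v_k$ whose domains contain $[\sigma_k,\sigma_k+k]$, where $\{\sigma_k\}$ is a return sequence. Apply Lemma 6.2 to $v_k$ and to the restrictions of $X$. We obtain two bounded minimal functions whose distance is at least $\epsilon$ at all times. This contradicts (P1). Thus (Q3) holds, and Theorem 1.2 gives (STP).

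Finally, take $\delta,L$ from (STP), stated in terms of the excess, for $\epsilon$ and some $K\ge\sup|X|$. Let $\tau$ satisfy (1.1) for all $t\ge0$. For $t\ge L$, consider the piecewise minimal function with values $X(t-L+\tau)$, $X(t+\tau)$, $X(t+L+\tau)$ at the times $t-L$, $t$, $t+L$. By (6.1) with $c=L$ and $c=2L$, its excess is at most $\delta$ if $N$ is large, independently of $t$ and $\tau$. Hence
$$|X(t+\tau)-X(t)|\le\epsilon\qquad(t\ge L).$$
By (P1), $X(t)=\lim Z(\tau_k+t)=\lim X(\tau_k+t)$ for every $t\ge0$. So the inequality extends to all $t\ge0$. ∎

## 7. Proof of Theorem 1.4

Let $f$ be regular. Then $\bar f=f$, and the minimal functions on a compact interval are the exact solutions. The next lemma collects standard facts, with constants uniform in time; compare [2]. Its use below to control corners follows Mather's curve-shortening argument [13].

**Lemma 7.1.** *For each $M$ there is $C$ with the following properties. Let $v,w$ be minimal functions with values in $B_M$ on an interval of length at least $1$. Then $p_v=f_u(t,v,v')$ has an a.c. representative, and $|p_v|\le C$. For $r\le t$,*
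$$
|v(t)-w(t)|\le\exp(C(t-r))\,\big(|v(r)-w(r)|+|p_v(r)-p_w(r)|\big).\tag{7.1}
$$
*On each subinterval $[r,r+1]$, for $|z|\le1$,*
$$
\begin{aligned}
U(r,r+1,v(r)+z,v(r+1))&\le I(r,r+1,v)-p_v(r)\cdot z+C|z|^2,\\
U(r,r+1,v(r),v(r+1)+z)&\le I(r,r+1,v)+p_v(r+1)\cdot z+C|z|^2.
\end{aligned}\tag{7.2}
$$

*Proof.* The gradient of $\log f$ in $(x,u)$ is bounded for $x\in B_{M+1}$. So, for a Lipschitz variation $\xi$ and small $\theta$, both $f$ and its gradient at $(t,v+\theta\xi,v'+\theta\xi')$ are dominated by a multiple of $f(t,v,v')$. We may therefore differentiate the cost under the integral sign. By the du Bois-Reymond lemma, $p_v$ is a.c. and $p_v'=f_x(t,v,v')$.

On unit subintervals, $\int(|p_v|+|p_v'|)\le2c_MI\le C$. Hence $p_v$ is bounded. Convexity gives $f(t,v,v')\le f(t,v,0)+p_v\cdot v'$, so $v'$ is bounded too. The bounds on the Hessian now give, almost everywhere,
$$|v'-w'|+|p_v'-p_w'|\le C(|v-w|+|p_v-p_w|).$$
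Gronwall's inequality yields (7.1). For (7.2), use the competitors $v(t)+(r+1-t)z$ and $v(t)+(t-r)z$, expand the cost to second order, and integrate the linear term by parts. ∎

*Proof of Theorem 1.4.* Clearly (STP) implies (E). Assume (E), and let $Z$ be any bounded minimal function on $[0,\infty)$. We first prove (T) with $X=Z$.

Let $K\ge\sup|Z|$ and $\epsilon>0$. Take $l$ from (E) for the pair $K,\epsilon/2$. Let $v:[t-l-1,t+l+1]\to B_K$ have excess at most $\delta\le1$, and put $r=t-l$. Let $w_0,w_1,w_2$ be minimal functions on
$$[r-1,r],\qquad[r,t],\qquad[r,t+l]$$
respectively, each agreeing with $v$ at the ends of its interval. They take values in a ball depending only on $K$.

For $i=1,2$, the concatenation of $w_0$ and $w_i$ has excess at most $\delta$. Moving its value at time $r$ by $z$ and using (7.2), we get
$$0\le\delta+(p_{w_0}(r)-p_{w_i}(r))\cdot z+2C|z|^2\qquad(|z|\le1).$$
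Choosing $z$ of length $\sqrt\delta$ gives $|p_{w_0}(r)-p_{w_i}(r)|\le(1+2C)\sqrt\delta$. Since $w_1(r)=w_2(r)$ and $w_1(t)=v(t)$, (7.1) yields
$$|v(t)-w_2(t)|\le2(1+2C)\exp(Cl)\sqrt\delta.$$
This is at most $\epsilon/2$ for small $\delta$. By (E), $|w_2(t)-Z(t)|\le\epsilon/2$. This proves (T). By Lemma 3.6, (P1) and (Q4) hold.

It remains to show that almost every point is the initial value of only one bounded minimal function. Put
$$V(x)=\lim_{T\to\infty}\big[U(0,T,x,Z(T))-I(0,T,Z)\big].$$
The expression in brackets is nonincreasing in $T$, vanishes at $x=Z(0)$, and is equicontinuous in $x$ on balls. So the limit is finite.

Let $Y$ be a bounded minimal function with $Y(0)=z$. By (P1), $Y(T)-Z(T)\to0$. Hence Lemma 2.3(1) bounds $Y$ in terms of $|z|$ alone. By Lemma 2.3(2) and (7.2), for $|h|\le1$,
$$
\begin{aligned}
V(z+h)-V(z)&=\lim_{T\to\infty}\big[U(0,T,z+h,Y(T))-U(0,T,z,Y(T))\big]\\
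&\le-p_Y(0)\cdot h+C|h|^2.
\end{aligned}
$$
Here $C$ and $|p_Y(0)|$ are bounded for bounded $z$. Such a $Y$ exists for every $z$, so $V$ is locally Lipschitz. It is therefore differentiable almost everywhere.

At a point $z$ of differentiability, every such $Y$ has $p_Y(0)=-\nabla V(z)$. By (7.1), $Y$ is unique. So $X=Y$ satisfies (Q2), and Theorem 1.2(c) gives (STP) with this turnpike. ∎

## 8. Examples

In all examples $n=1$, and $f\in\mathcal M$ with $\psi(s)=s$ and a suitable $a$.

**Example 8.1** (Theorem 1.1 fails without convexity). Let $f=(u^2-1)^2+x^2$ and $X=0$. Then $S=0$ is a strict storage function, so (STP) holds. However, $X$ has cost $T$ on $[0,T]$, whereas suitable sawtooth functions starting at $0$ have finite total cost. So (P2) fails.

For the other implication, let
$$f=u^2(u^2-1)^2+x^2(x-\gamma(t))^2,$$
where $\gamma\not\equiv0$ is smooth and supported in $(0,1)$, with $|\gamma'|<1$. Again let $X=0$. Good functions, and $1$-approximate solutions on intervals of length at least $1$ with end values in a given ball, have bounded cost. Since $f\ge x^4$ for $t\ge1$, Lemma 2.3(1) gives (P1) and (P3).

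An overtaking optimal function $v$ starting at $0$ has zero cost. On a component of $\{v\ne0\}$ we would have $v=\gamma$ and $v'\in\{0,\pm1\}$, hence $v'=0$, which is impossible. So (P2) holds. But $\bar f$ vanishes along $\gamma$. Thus (Q2) fails, and $f$ does not have (STP) with turnpike $X$.

**Example 8.2** (recurrence is needed). The integrand
$$f=u^2+x^2\big((x-1)^2+(1+t)^{-1}\big)$$
is regular. A good function has finite total cost and is uniformly continuous, so it tends to $0$ or $1$. The limit $1$ is excluded because $\int_0^\infty(1+t)^{-1}dt=\infty$. Thus (P1) holds. A bounded minimal function starting at $0$ has cost $U(0,T,0,v(T))\to0$, so (Q2) holds with $X=0$.

Nevertheless, both constants $0$ and $1$ are $l/(1+T)$-approximate solutions on $[T,T+l]$. So (STP) fails for every turnpike. This also shows that (Q3) and (Q4) cannot be omitted from Theorem 1.2.

**Example 8.3** (the bound on $f_{uu}$ is needed). Let $\gamma(t)=(\sin t)_+$ and
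$$f=(u^2-1)_+^3+x^2\big((x-\gamma(t))^2+\exp(-t)\big).$$
This integrand is convex in $u$ and meets every requirement of regularity except the lower bound on $f_{uu}$. Both $0$ and $\gamma$ are good, so (P1) and (STP) fail.

We show that (E) holds. Exact solutions on intervals of length at least $1$, with end values in $B_K$, have bounded cost and a common modulus of continuity. So such a solution $v$ satisfies $|v|\le1$ on all but boundedly many of the intervals $[(2j-1)\pi,2j\pi]$ in its domain. On each interval where this bound holds, $v$ has a zero. Otherwise, if for instance $v>0$ and $m$ is the midpoint, the function $\min\{v(t),|t-m|\}$ would have the same end values and a smaller cost. Between two of its zeros, $v$ vanishes identically. Hence $v(T)=0$ in (E) when $l$ is large.

**Example 8.4** (no storage function is $C^1$ across the turnpike). Let
$$f=u^2+x^2+|u-\sin t|+3|x|^{1/2},\qquad X=0.$$
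Put $c=\sin t$, $m=(c^2+|x|)^{1/2}$, and
$$S(t,x)=\int_0^t|\sin s|\,ds-\frac{cx}{m},$$
where the last term is $0$ for $x=0$. For $x\ne0$,
$$S_x=-\frac cm\Big(1-\frac{|x|}{2m^2}\Big),\qquad S_t=|c|-\frac{x|x|\cos t}{m^3}.$$
Hence $|S_x|\le1$, $S_t\le|c|+|x|^{1/2}$, and $|c|+cS_x\le\frac32|x|^{1/2}$. Therefore
$$S_t+S_xu\le|u-c|+\tfrac52|x|^{1/2}\le f-\tfrac12|x|^{1/2}.$$
Conditions (S2) and (S3) are evident, so $f$ has (STP) with turnpike $0$.

Suppose that some strict storage function for $(f,0)$ were $C^1$ everywhere. Then (S1) and (S2) would give
$$|\sin t|+S_x(t,0)u\le u^2+|u-\sin t|\qquad\text{for all }u.$$
This forces $S_x(t,0)=-\operatorname{sign}(\sin t)$ whenever $\sin t\ne0$, which contradicts continuity at $t=\pi$.

## References

[1] P. Bernard, 'Smooth critical sub-solutions of the Hamilton–Jacobi equation', *Math. Res. Lett.* **14** (2007), 503–511.

[2] P. Cannarsa and C. Sinestrari, *Semiconcave functions, Hamilton–Jacobi equations, and optimal control* (Birkhäuser, Boston, 2004).

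[3] L. Cesari, *Optimization: theory and applications* (Springer, New York, 1983).

[4] I. Ekeland and R. Temam, *Convex analysis and variational problems* (North-Holland, Amsterdam, 1976).

[5] A. Fathi and A. Siconolfi, 'Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation', *Invent. Math.* **155** (2004), 363–388.

[6] T. Faulwasser and L. Grüne, 'Turnpike properties in optimal control: an overview of discrete-time and continuous-time results', arXiv:2011.13670.

[7] T. Faulwasser, M. Korda, C. N. Jones and D. Bonvin, 'On turnpike and dissipativity properties of continuous-time optimal control problems', *Automatica* **81** (2017), 297–304.

[8] L. Grüne, 'Open problem: strict dissipativity and the turnpike property', preprint, University of Bayreuth, 2015.

[9] L. Grüne and R. Guglielmi, 'On the relation between turnpike properties and dissipativity for continuous time linear quadratic optimal control problems', *Math. Control Relat. Fields* **11** (2021), 169–188.

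[10] L. Grüne and M. A. Müller, 'On the relation between strict dissipativity and turnpike properties', *Systems Control Lett.* **90** (2016), 45–53.

[11] L. Grüne, S. Pirkelmann and M. Stieler, 'Strict dissipativity implies turnpike behavior for time-varying discrete time optimal control problems', in: *Control systems and mathematical methods in economics*, Lecture Notes in Econom. and Math. Systems 687 (Springer, Cham, 2018), 195–218.

[12] D. Massart, 'Subsolutions of time-periodic Hamilton–Jacobi equations', *Ergodic Theory Dynam. Systems* **27** (2007), 1253–1265.

[13] J. N. Mather, 'Action minimizing invariant measures for positive definite Lagrangian systems', *Math. Z.* **207** (1991), 169–207.

[14] J. D. Schiller and M. A. Müller, 'Turnpike properties in nonlinear system identification', arXiv:2609.02071.

[15] E. Trélat and E. Zuazua, 'Turnpike in optimal control and beyond: a survey', arXiv:2503.20342.

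[16] J. C. Willems, 'Dissipative dynamical systems. Part I: General theory', *Arch. Rational Mech. Anal.* **45** (1972), 321–351.

[17] A. J. Zaslavski, 'Existence and uniform boundedness of approximate solutions of variational problems without convexity assumptions', *Dynam. Systems Appl.* **13** (2004), 161–178.

[18] A. J. Zaslavski, 'The structure of approximate solutions of variational problems without convexity', *J. Math. Anal. Appl.* **296** (2004), 578–593.

[19] A. J. Zaslavski, 'Nonoccurrence of the Lavrentiev phenomenon for nonconvex variational problems', *Ann. Inst. H. Poincaré Anal. Non Linéaire* **22** (2005), 579–596.

[20] A. J. Zaslavski, 'The turnpike result for approximate solutions of nonautonomous variational problems', *J. Aust. Math. Soc.* **80** (2006), 105–130.

[21] A. J. Zaslavski, *Turnpike properties in the calculus of variations and optimal control* (Springer, New York, 2006).

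[22] A. J. Zaslavski, 'Turnpike properties of approximate solutions of nonconcave discrete-time optimal control problems', *J. Convex Anal.* **21** (2014), 681–701.

[23] A. J. Zaslavski, *Turnpike conditions in infinite dimensional optimal control* (Springer, Cham, 2019).
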